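\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bTheta}{\mathbf{\Theta}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Convergence Proof for Continual Learning of Wireless Resource
Allocation: A Moving-Average Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continual learning (CL) allows a neural network that allocates wireless
resources to follow a changing environment while retaining what it has learned.
Sun, Pu, Fu, Chang and Hong train such a network on a softmax-weighted loss,
using a stochastic algorithm that tracks the softmax normalizer. Their main
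theorem bounds the average expected squared gradient norm over $K$ iterations by
$\mathcal{O}(K^{-1/2})$, provided that the tracking variable stays away from
zero. Its proof combines a contraction inequality with a Lyapunov function.

This work gives a short, self-contained proof that needs neither. We observe
that the tracking variable is a moving average of \emph{bounded} random numbers,
and that its target is the same moving average of their conditional means. The
tracking error is therefore an explicit sum of orthogonal terms, and the theorem
follows from the usual descent argument. The proof works for every ratio of the
two stepsizes and loses nothing in the constant. The same observation shows that
a suitable ratio keeps the tracking variable away from zero on every sample
path, so this hypothesis can be removed.
\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) can replace iterative solvers in wireless tasks such
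as power control \cite{sun2018}. When the channel statistics change, however, a
DNN has to be updated, and it may then lose its performance on earlier channels.
Sun et al.\ \cite{sun2022} address this difficulty by continual learning (CL).
Their method keeps a small memory of poorly served samples, and trains the DNN
on a loss in which such samples receive large softmax weights.

{\bf The convergence theorem.} The softmax normalizer depends on the whole
training set, and replacing it by a mini-batch estimate biases the gradient. The
algorithm of \cite{sun2022} therefore tracks the normalizer by an auxiliary
variable. The main result \cite[Theorem 2]{sun2022} is that this algorithm
attains the $\mathcal{O}(K^{-1/2})$ rate of stochastic gradient descent (SGD).
The proof adapts that of Chen, Sun and Yin \cite{chen2021}, and has three parts.

\noindent{\bf 1)} The objective is treated as a general composition, and eight
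gradient and smoothness constants are computed, once for the full data and once
for mini-batches.

\noindent{\bf 2)} The increment of the tracking error is split into three terms.
Estimating them gives a contraction inequality, which also involves the movement
of the DNN weights.

\noindent{\bf 3)} This inequality is coupled with a descent inequality through a
Lyapunov function, and the ratio of the two stepsizes is tuned so that the cross
terms can be absorbed.

The theorem also assumes that the auxiliary variable is bounded away from zero.
In \cite{sun2022} this is supported by intuition and experiments, but is not
proved.

{\bf Contributions.} The {\it main contribution} of this work is a simpler proof
of this theorem. It rests on one fact: when the two stepsizes are proportional,
the auxiliary variable is an ordinary moving average of \emph{bounded} numbers.
An exact formula for the tracking error then replaces part 2), and no recursive
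inequality has to be derived or solved. The Lyapunov function and the tuning in
part 3) disappear. Part 1) reduces to the quotient rule, since the objective is
a ratio. We use no result from \cite{sun2022} or from the optimization
literature. Moreover, an average cannot fall below its smallest term, and this
lets us prove the lower bound that \cite{sun2022} assumes.

\section{Literature Review}

\subsection{Stochastic Compositional Optimization}
Wang, Fang and Liu \cite{wang2017} established convergence rates for methods
that track an inner expectation by an auxiliary variable. Two kinds of later
analysis are relevant here.

\subsubsection{Lyapunov Based Analysis}
The corrected tracking update studied below is due to \cite{chen2021}, where the
rate $\mathcal{O}(K^{-1/2})$ is obtained by adding the squared tracking error to
the objective. The proof in \cite{sun2022} extends this argument to an outer
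function that also depends on the weights.

\subsubsection{Decoupled Analysis}
One can instead bound the tracking error first, and then treat the method as SGD
with a bias (see \cite{ajalloeian2020} for biased SGD in general). We take this
order of argument, and the descent step, from Wang, Liu and Fang
\cite{wang2016}, whose proof is the closest to ours in spirit. Their algorithm
averages the inner function at extrapolated \emph{points}, and they note that
its error is a martingale sum when that function is linear. In the nonlinear
case they need two further recursions and obtain $\mathcal{O}(K^{-4/9})$. The
update studied here can be read as averaging extrapolated \emph{values}, so the
martingale formula holds without linearity.

Decoupled bounds for the update of \cite{chen2021} appear in \cite{yang2023} for
convex problems and in \cite{zhang2027} for minimax problems. These works retain
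the contraction inequality. For example,
\cite[Lemmas 4.1, 4.2 and 4.7]{zhang2027} estimate two noise terms separately,
bound the displacement of the iterates, and then sum the resulting recursion.

\subsection{Related Methods}

\subsubsection{Recursive Momentum}
The tracking update has the form of the STORM gradient estimator
\cite{cutkosky2019}. Writing that estimator as a moving average of corrected
samples is known from \cite{yuan2024}, and unrolling a tracking error into a
martingale sum is a standard device; see, e.g., \cite{chayti2026}. We claim
neither as new. Our point is that the corrected samples are bounded in the
present setting, and that this one bound gives both the accuracy and the
positivity of the auxiliary variable.

\subsubsection{Truncation}
A corrected estimate of a positive quantity need not be positive. One remedy,
used in \cite{zhang2026} for an exponential inner function, is to truncate it.
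We leave the algorithm unchanged.

\section{The Episodic Training Problem}

We recall the setting of \cite{sun2022}. At time $t$, the learner holds a memory
$\mathcal{M}_t$ and a new batch $\mathcal{D}_t$ of channel samples. We fix $t$,
drop it from the notation, and let
$\mathcal{D}:=\mathcal{M}_t\cup\mathcal{D}_t$. Each sample $i\in\mathcal{D}$
has a training loss $\ell_i(\bTheta)$ and a performance loss $u_i(\bTheta)$,
where $\bTheta\in\mathbb{R}^n$ collects the DNN weights. In power control, for
example, $\ell_i$ is the squared error of the predicted powers, and $u_i$ is a
weighted negative sum-rate.

For mini-batches $\xi$ and $\phi$ from $\mathcal{D}$, define
\begin{equation*}
a(\bTheta;\xi):=\frac{1}{|\xi|}\sum_{i\in\xi}e^{u_i(\bTheta)}\ell_i(\bTheta),
\qquad
g(\bTheta;\phi):=\frac{1}{|\phi|}\sum_{i\in\phi}e^{u_i(\bTheta)},
\end{equation*}
and let $\bar a(\bTheta)$ and $\bar g(\bTheta)$ be the same averages over all of
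$\mathcal{D}$. The training problem is
\begin{equation}\label{eq:problem}
\min_{\bTheta}\; F(\bTheta):=\sum_{i\in\mathcal{D}}
\frac{e^{u_i(\bTheta)}}{\sum_{j\in\mathcal{D}}e^{u_j(\bTheta)}}\,\ell_i(\bTheta)
=\frac{\bar a(\bTheta)}{\bar g(\bTheta)}.
\end{equation}
In this notation, the outer function of \cite{sun2022} is
$f(z;\bTheta;\xi)=a(\bTheta;\xi)/z$.

\section{A Moving-Average Analysis of the CL Algorithm}

\subsection{The Stochastic Algorithm}
Iteration $k$ draws two mini-batches $\xi^k$ and $\phi^k$. Given an estimate
$z\neq0$ of the normalizer, the search direction
$\nabla g\,\nabla_1f+\nabla_2f$ of \cite{sun2022} equals
\begin{equation}\label{eq:direction}
\bd^k(z):=\frac{\nabla a(\bTheta^k;\xi^k)}{z}
-\frac{a(\bTheta^k;\xi^k)\,\nabla g(\bTheta^k;\phi^k)}{z^2}.
\end{equation}
Starting from $\bTheta^{-1}=\bTheta^0$ and $y^0=\bar g(\bTheta^{-1})$, the
algorithm performs, for $k=0,\dots,K-1$,
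\begin{subequations}\label{eq:algorithm}
\begin{align}
y^{k+1}&=(1-\beta)\left(y^k+g(\bTheta^k;\phi^k)-g(\bTheta^{k-1};\phi^k)\right)
+\beta g(\bTheta^k;\phi^k),\label{eq:y}\\
\bTheta^{k+1}&=\bTheta^k-\alpha\,\bd^k(y^{k+1}).\label{eq:theta}
\end{align}
\end{subequations}
The stepsizes are $\beta\in(0,1]$ and $\alpha=\beta/L_0$, where $L_0>0$. We work
under the assumptions of \cite{sun2022}. (There, independence is stated in the
text that introduces Assumption 2.)

\begin{assumption}[Boundedness]\label{ass:bounded}
The losses are twice differentiable, and there are positive constants such that
$\|\nabla^m\ell_i(\bTheta)\|\le C_{\ell_m}$ and
$\|\nabla^m u_i(\bTheta)\|\le C_{u_m}$ for $m=0,1,2$ and all $i$ and $\bTheta$.
\end{assumption}

\begin{assumption}[Unbiased Sampling]\label{ass:unbiased}
The mini-batches are drawn independently. For every $\bTheta$, the values and
gradients of $a(\bTheta;\xi^k)$ and $g(\bTheta;\phi^k)$ are unbiased for those
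of $\bar a(\bTheta)$ and $\bar g(\bTheta)$.
\end{assumption}

The remaining hypothesis of \cite[Theorem 2]{sun2022} is that, for a constant
$C_y>0$, almost surely
\begin{equation}\label{eq:away}
|y^k|\ge C_y,\qquad k=0,\dots,K.
\end{equation}
Decreasing $C_y$ only weakens \eqref{eq:away}, so we take $C_y\le e^{-C_{u_0}}$
throughout. Then $\bar g\ge C_y$ as well. The next lemma contains all the
calculus that we need.

\begin{lemma}[Elementary Bounds]\label{lem:bounds}
Under Assumption \ref{ass:bounded}, there are constants $C_g,C_d,L_d,L$,
depending only on that assumption and on $C_y$, such that
$\|\nabla g(\cdot\,;\phi)\|\le C_g$, $\|\nabla^2F\|\le L$, and
\begin{equation*}
\|\bd^k(z)\|\le C_d,\qquad \|\bd^k(z)-\bd^k(z')\|\le L_d|z-z'|
\qquad\text{whenever }|z|,|z'|\ge C_y.
\end{equation*}
\end{lemma}
\begin{proof}
This follows from the product and quotient rules; see Appendix \ref{app:bounds}.
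\end{proof}

\subsection{Reformulation}
Let us absorb the correction in \eqref{eq:y} into the sample, by defining
\begin{equation*}
w^k:=g(\bTheta^k;\phi^k)+\frac{1-\beta}{\beta}
\left(g(\bTheta^k;\phi^k)-g(\bTheta^{k-1};\phi^k)\right).
\end{equation*}
Write $\E_k$ for the expectation conditioned on the mini-batches of iterations
$0,\dots,k-1$, which determine $\bTheta^k$ and $\bTheta^{k-1}$. Then
\eqref{eq:y} and Assumption \ref{ass:unbiased} give, respectively,
\begin{subequations}\label{eq:average}
\begin{align}
y^{k+1}&=(1-\beta)\,y^k+\beta\,w^k,\label{eq:average-y}\\
\bar g(\bTheta^k)&=(1-\beta)\,\bar g(\bTheta^{k-1})+\beta\,\E_k[w^k].
\label{eq:average-g}
\end{align}
\end{subequations}
The large factor $1/\beta$ in $w^k$ is cancelled by the length of the last step.
Indeed, if $|y^k|\ge C_y$, then $\|\bTheta^k-\bTheta^{k-1}\|\le\alpha C_d$ by
Lemma \ref{lem:bounds} (trivially so for $k=0$), and hence
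\begin{equation}\label{eq:close}
|w^k-g(\bTheta^k;\phi^k)|\le\frac{C_g\,\alpha C_d}{\beta}=\frac{C_gC_d}{L_0}.
\end{equation}
In particular, $|w^k|\le C_w:=e^{C_{u_0}}+C_gC_d/L_0$.

\subsection{Convergence}

\begin{lemma}[Tracking Error]\label{lem:tracking}
Under Assumptions \ref{ass:bounded}--\ref{ass:unbiased} and \eqref{eq:away}, we
have $\E\big[|y^{k+1}-\bar g(\bTheta^k)|^2\big]\le\beta C_w^2$ for $0\le k<K$.
\end{lemma}
\begin{proof}
The two averages in \eqref{eq:average} start from the same value, so
\begin{equation}\label{eq:identity}
y^{k+1}-\bar g(\bTheta^k)
=\beta\sum_{j=0}^{k}(1-\beta)^{k-j}\left(w^j-\E_j[w^j]\right).
\end{equation}
The terms $w^j-\E_j[w^j]$ are martingale differences, hence orthogonal, and each
has second moment at most $\E[|w^j|^2]\le C_w^2$. The second moment of
\eqref{eq:identity} is therefore at most
$\beta^2C_w^2\sum_{m\ge0}(1-\beta)^{2m}\le\beta C_w^2$.
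\end{proof}

We can now state the main theorem of \cite{sun2022}, with an arbitrary stepsize
ratio.

\begin{theorem}[Convergence Rate; cf.\ {\cite[Theorem 2]{sun2022}}]
\label{thm:main}
Let Assumptions \ref{ass:bounded}--\ref{ass:unbiased} and \eqref{eq:away} hold.
Fix any $L_0>0$, and run \eqref{eq:algorithm} with
$\alpha=\beta/L_0=1/\sqrt K$. Then
\begin{equation}\label{eq:rate}
\frac1K\sum_{k=0}^{K-1}\E\big[\|\nabla F(\bTheta^k)\|^2\big]
\le\frac{2F(\bTheta^0)+2\tilde C}{\sqrt K},
\end{equation}
where $\tilde C:=C_{\ell_0}+\frac12\left(LC_d^2+L_0L_d^2C_w^2\right)$. If the
losses $\ell_i$ are nonnegative, the summand $C_{\ell_0}$ can be omitted.
\end{theorem}
\begin{proof}
Insert Lemma \ref{lem:tracking} into the descent inequality of SGD. The
computation is given in Appendix \ref{app:main}.
\end{proof}

\begin{remark}
{\bf (Relation to the Original Statement)} The choices $\alpha=1/\sqrt K$,
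$\beta<1$ and $y^0=\bar g(\bTheta^{-1})$ are made in \cite{sun2022} during the
proof. That paper treats one value of $L_0$, and Appendix \ref{app:constants}
shows that for this value our argument also yields its explicit constant. The
restriction $\beta\le1$ costs nothing: if $\beta>1$, then $\sqrt K<L_0$, and
\eqref{eq:unbiased} below gives
$\|\nabla F(\bTheta^k)\|^2\le C_d^2\le L_0C_d^2/\sqrt K$. Since
$F\ge-C_{\ell_0}$, adding $L_0C_d^2/2$ to $\tilde C$ makes \eqref{eq:rate} valid
for every $K\ge1$.
\end{remark}

Theorem \ref{thm:main} does not depend on the next result, which shows that
\eqref{eq:away} can be guaranteed in advance.

\begin{corollary}[Positivity]\label{cor:positive}
Let Assumption \ref{ass:bounded} hold, let $\beta\in(0,1]$, and suppose that
\begin{equation}\label{eq:ratio}
C_y+C_gC_d/L_0\le e^{-C_{u_0}}.
\end{equation}
Then $y^k\ge C_y$ for all $k$ and all choices of the mini-batches. Hence, for
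such $L_0$, Theorem \ref{thm:main} holds without hypothesis \eqref{eq:away}.
\end{corollary}
\begin{proof}
We have $y^0\ge e^{-C_{u_0}}\ge C_y$. If $y^k\ge C_y$, then \eqref{eq:close}
gives $w^k\ge e^{-C_{u_0}}-C_gC_d/L_0\ge C_y$, and so $y^{k+1}\ge C_y$ by
\eqref{eq:average-y}.
\end{proof}

\begin{remark}
{\bf (Choice of the Stepsize Ratio)} With $C_y=e^{-C_{u_0}}/2$, condition
\eqref{eq:ratio} reads $L_0\ge2e^{C_{u_0}}C_gC_d$, which involves only the
constants of Assumption \ref{ass:bounded}. The value of $L_0$ prescribed in
\cite{sun2022} also satisfies \eqref{eq:ratio} when it is computed from a
sufficiently small $C_y$; see Appendix \ref{app:constants}.
\end{remark}

\section{Conclusion and Future Works}
We have proved the convergence theorem of \cite{sun2022} by writing the
auxiliary variable and its target as two moving averages with the same weights.
Orthogonality bounds their difference, and convexity keeps the auxiliary
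variable positive. Like the original theorem, our result concerns the softmax
problem \eqref{eq:problem} at a fixed time. It leaves the following questions:
\begin{itemize}
\item Can the exponential dependence of the constants on $C_{u_0}$ be reduced?
\item Can a similar argument follow the algorithm across the updates of the
memory?
\end{itemize}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
With the exact normalizer, the direction \eqref{eq:direction} is unbiased.
Indeed, $\xi^k$ and $\phi^k$ are independent of each other and of the past, so
\begin{equation}\label{eq:unbiased}
\E_k\big[\bd^k(\bar g(\bTheta^k))\big]
=\left(\frac{\nabla\bar a}{\bar g}
-\frac{\bar a\,\nabla\bar g}{\bar g^2}\right)(\bTheta^k)
=\nabla F(\bTheta^k).
\end{equation}
By Lemmas \ref{lem:bounds} and \ref{lem:tracking}, the remainder
$\br^k:=\bd^k(y^{k+1})-\bd^k(\bar g(\bTheta^k))$ satisfies
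\begin{equation*}
\E\big[\|\br^k\|^2\big]\le\beta L_d^2C_w^2=\alpha L_0L_d^2C_w^2.
\end{equation*}
Therefore,
\begin{align*}
\E\big[F(\bTheta^{k+1})-F(\bTheta^k)\big]
&\stackrel{(a)}{\le}
-\alpha\,\E\big[\langle\nabla F(\bTheta^k),\nabla F(\bTheta^k)+\br^k\rangle\big]
+\frac{\alpha^2}{2}LC_d^2\\
&\stackrel{(b)}{\le}
-\frac{\alpha}{2}\,\E\big[\|\nabla F(\bTheta^k)\|^2\big]
+\frac{\alpha^2}{2}\left(LC_d^2+L_0L_d^2C_w^2\right),
\end{align*}
where (a) uses Taylor's theorem, Lemma \ref{lem:bounds} and \eqref{eq:unbiased},
and (b) uses
$-\langle\mathbf{v},\br\rangle\le\frac12\|\mathbf{v}\|^2+\frac12\|\br\|^2$.
Summing over $k$ and using $K\alpha^2=1$, we obtain
\begin{equation*}
\frac{1}{2\sqrt K}\sum_{k=0}^{K-1}\E\big[\|\nabla F(\bTheta^k)\|^2\big]
\le F(\bTheta^0)-\E\big[F(\bTheta^K)\big]
+\frac12\left(LC_d^2+L_0L_d^2C_w^2\right).
\end{equation*}
Since $F$ is a convex combination of the $\ell_i$, it is at least $-C_{\ell_0}$,
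and it is nonnegative if they are. Multiplying by $2/\sqrt K$ gives
\eqref{eq:rate}.
\end{proof}

\section{Proof of Lemma \ref{lem:bounds}}\label{app:bounds}
\begin{proof}
By Assumption \ref{ass:bounded} and the chain and product rules, $e^{u_i}$ and
$e^{u_i}\ell_i$ have bounded values, gradients and Hessians. The same bounds
hold for their averages $g,a,\bar g,\bar a$. In particular,
\begin{gather*}
|a|\le A_0:=C_{\ell_0}e^{C_{u_0}},\qquad
\|\nabla a\|\le A_1:=(C_{\ell_1}+C_{\ell_0}C_{u_1})e^{C_{u_0}},\\
\|\nabla g\|\le C_g:=C_{u_1}e^{C_{u_0}}.
\end{gather*}
Since $\bar g\ge e^{-C_{u_0}}$, every term of
\begin{equation*}
\nabla^2F=\frac{\nabla^2\bar a}{\bar g}
-\frac{\nabla\bar a\,\nabla\bar g^{T}+\nabla\bar g\,\nabla\bar a^{T}
+\bar a\,\nabla^2\bar g}{\bar g^2}
+\frac{2\bar a\,\nabla\bar g\,\nabla\bar g^{T}}{\bar g^3}
\end{equation*}
is bounded, which gives $L$. Finally, for $|z|,|z'|\ge C_y$, of any signs, we
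have $|1/z-1/z'|\le|z-z'|/C_y^2$ and $|1/z+1/z'|\le2/C_y$. By
\eqref{eq:direction}, we may thus take
\begin{equation*}
C_d:=\frac{A_1}{C_y}+\frac{A_0C_g}{C_y^2},\qquad
L_d:=\frac{A_1}{C_y^2}+\frac{2A_0C_g}{C_y^3}.\qedhere
\end{equation*}
\end{proof}

\section{Comparison of Constants}\label{app:constants}
This appendix is not needed for the proofs above. The constants of
\cite[Lemma 4]{sun2022}, evaluated at the common lower bound $C_y$ of $|y^k|$
and $\bar g$, are
\begin{equation*}
C_{f_1}=A_0/C_y^2,\quad C_{f_2}=A_1/C_y,\quad
L_{f_{11}}=2A_0/C_y^3,\quad L_{f_{21}}=A_1/C_y^2.
\end{equation*}
Let $S:=C_g^2C_{f_1}^2+C_{f_2}^2$, and let $V_g^2$ bound the variance of
$g(\bTheta;\phi)$. The proof in \cite{sun2022} takes
$L_0=C_g^2L_{f_{11}}^2+L_{f_{21}}^2$ and arrives at the constant
\begin{equation}\label{eq:old}
LS+4L_0^2V_g^2+8C_g^2S.
\end{equation}
It discards the final value of the Lyapunov function, which is justified when
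the $\ell_i$ are nonnegative. Otherwise $C_{\ell_0}$ should be added, both to
\eqref{eq:old} and to the constant below.

In Lemma \ref{lem:tracking}, the number $C_w^2$ serves only to bound the second
moment of $w^j-\E_j[w^j]$. By \eqref{eq:close} and Minkowski's inequality, this
moment also satisfies
\begin{equation*}
\E\big[|w^j-\E_j[w^j]|^2\big]\le\E\big[|w^j-\bar g(\bTheta^j)|^2\big]
\le(V_g+C_gC_d/L_0)^2.
\end{equation*}
Hence $C_w$ may be replaced by $V_g+C_gC_d/L_0$ in Theorem \ref{thm:main}. Since
$C_d^2=(C_{f_2}+C_gC_{f_1})^2\le2S$ and
$L_d^2=(L_{f_{21}}+C_gL_{f_{11}})^2\le2L_0$, our constant is then at most
\begin{equation*}
LS+(L_0V_g+C_gC_d)^2\le LS+2L_0^2V_g^2+4C_g^2S,
\end{equation*}
which does not exceed \eqref{eq:old}.

Lastly, this $L_0$ is at least $A_1^2/C_y^4$, so
$C_d/L_0\le(A_1C_y+A_0C_g)C_y^2/A_1^2$. The left side of \eqref{eq:ratio}
therefore tends to zero with $C_y$, and \eqref{eq:ratio} holds for all
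sufficiently small $C_y$.

\end{document}
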